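# A Nearly Quadratic Lower Bound on the Chvátal Rank of Compact Extended Formulations

Claude

*Autonomous unpublished manuscript*

Cornuéjols and Patil showed that a rational polyhedron with $n$ variables and integer coefficients bounded by $\theta$ has a compact extended formulation of Chvátal rank $O(n^4\log^2(n\theta))$. We show that no compact formulation can improve this bound by more than roughly a square root. For all large $n$ exceeding a fixed power of $\log\log\theta$, we construct polytopes whose best compact formulation has rank $n^2\log\theta$, up to factors polylogarithmic in $n\log\theta$. For $\theta=2$, this is nearly quadratic in the input size when the constraint matrix is given by its nonzero entries. The lower bound is unconditional and allows arbitrary auxiliary variables and coefficients.

*Key words:* Chvátal rank, extended formulation, binarization, lower bound

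---

## 1. Introduction

Let $P$ be a rational polyhedron and let $P_I$ be the convex hull of its integer points. If $g$ is an affine function with integer coefficients and $g>-1$ on $P$, then $g\ge 0$ is a *Chvátal inequality* for $P$. These inequalities define the *Chvátal closure*, and finitely many of them suffice (Chvátal 1973, Schrijver 1980). We write $P^{(k)}$ for the result of taking the closure $k$ times. The *Chvátal rank* is the least $k$ with $P^{(k)}=P_I$.

The rank can be exponential in the input size $L$ (Chvátal 1973). In the 0-1 cube it is $O(n^2\log n)$ (Eisenbrand and Schulz 2003), and Del Pia (2026) recently removed the logarithm. Cornuéjols and Patil carried the bound for the cube over to general integer programs. If $P$ has $n$ variables and integer coefficients of absolute value at most $\theta$, they introduce $O(n^2\log(n\theta))$ binary variables and obtain an extended formulation of rank $O(n^4\log^2(n\theta))$. How much better could another choice of auxiliary variables be?

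We call a rational polyhedron $Q$ a *formulation* of $P$ if $\operatorname{proj}_x Q_I=P_I$. It is *compact* if its encoding size is polynomial in $L$. For all large $n$ exceeding a fixed power of $\log\log\theta$, we construct a polytope whose compact formulations all have rank at least $n^2\log\theta$, up to a factor polylogarithmic in $n\log\theta$. Up to such a factor, this is the number of binary variables used by Cornuéjols and Patil. The construction has three further features.

- For $\theta=2$, the bound is $L^2/\operatorname{polylog}L$ when the matrix is given by its nonzero entries.
- In dimension $(\log\log\theta)^{O(1)}$, the bound is still at least $\log\theta$. Thus no compact reformulation removes the dependence on the length of the coefficients.
- For these polytopes the bound is attained up to a polylogarithmic factor, although their split rank is only polylogarithmic.

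Earlier lower bounds on the rank, from Chvátal et al. (1989) to the quadratic bound of Rothvoß and Sanità (2013), concern a given relaxation. Dash et al. (2018) and Aprile et al. (2024) compare binarizations with respect to disjunctive cuts. The known bounds that apply to all formulations count inequalities when no rounding is allowed (Yannakakis 1991, Fiorini et al. 2015), or count integer variables (Hildebrand et al. 2017, Cevallos et al. 2018). We know of no published unconditional bound on the rank that applies to all compact formulations.

Our argument is arithmetic. A formulation with $m$ inequalities yields an integer matrix of rank at most $m+1$ that vanishes wherever a certain slack matrix does. We show that these zeros force most diagonal entries to be divisible by a huge power of two. Cuts with such large values take many rounds to derive. Section 2 defines the polytopes and gives an example of forced divisibility. Section 3 proves the lower bound, and Section 4 the matching upper bound. All logarithms of numbers have base 2.

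## 2. Polytopes over a Geometric Grid and a Motivating Example

Fix a positive integer $d$ and two powers of two, $p\ge2$ and $b\ge1$. Put

$$q=600d,\qquad D=53d^2,\qquad r=2qD,\qquad B=p^2b/2,\qquad H=\lfloor B/(2q^2)\rfloor ,$$

and assume that $H\ge 120d^2$. Let $\Gamma=\{0,\dots,B-1\}^r$. Divide the $r$ coordinates into $D$ groups of size $2q$. Let $\sigma_l=1$ on the first $q$ coordinates of each group, and $\sigma_l=-1$ on the others. For $a,e\in\Gamma$, define

$$S(a,e)=\frac12-\sum_{l=1}^r\sigma_l\,2^{e_l-a_l}.$$

Then $S(a,a)=1/2$. We say that $a$ and $e$ are *adjacent* if $S(a,e)=S(e,a)=0$.

For fixed $a$, the square $S(a,e)^2$ is an affine function of the numbers $2^{e_l}$ and $2^{e_l+e_{l'}}$. These numbers have up to $p^2b$ digits. The next lemma represents each of them with about $p$ variables and coefficients at most $2^b$.

**Lemma 1.** *There is a polytope $P$ in the nonnegative orthant, described by $O(d^6p\log B)$ variables, inequalities and nonzero coefficients, with the following properties.*

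1. *All coefficients and right-hand sides are integers of absolute value at most $2^b$.*
2. *The integer points of $P$ can be indexed as $x^e$, $e\in\Gamma$, and all are vertices of $P_I$.*
3. *For each $a\in\Gamma$ there is an affine function $f_a$ with $f_a(x^e)=S(a,e)^2$ for all $e\in\Gamma$.*

*Proof.* Let $K=pb$ and $\beta=\log(2B)=\log K+\log p$. A *block* is the following system in nonnegative variables. It has *bits* $s_0,\dots,s_{\beta-1}$, with

$$s_i+\bar s_i=1\quad(0\le i<\beta),\qquad s=\sum_i2^is_i .$$

It has $z_0=1$ and, for $0\le i<\log K$,

$$z_i=z_i'+z_i'',\qquad z_i'\le 2^K\bar s_i,\qquad z_i''\le 2^Ks_i,\qquad z_{i+1}=z_i'+2^{2^i}z_i'' .$$

Finally, it has variables $w_0,\dots,w_{p-1}$ with $\sum_jw_j=z_{\log K}$ and, for $\log K\le i<\beta$,

$$\sum_{j\in J_i}w_j\le 2^Ks_i,\qquad \sum_{j\notin J_i}w_j\le 2^K\bar s_i .$$

Here $J_i$ is the set of $j$ for which $2^i$ occurs in the binary expansion of $Kj$.

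The solution set of a block is bounded. Fix 0-1 values for the bits, and write $s=Kj+\rho$ with $0\le\rho<K$. The block then has exactly one solution, and this solution is integral. Indeed, $z_i=2^{\,s\bmod 2^i}$ by induction, so $w_j=2^\rho$ and the other $w$-variables vanish. In particular,

$$2^s=\sum_{j=0}^{p-1}2^{Kj}w_j. \tag{1}$$

Only $O(\beta)$ coefficients of the block exceed 1 in absolute value, and each of these is a power of two at most $2^K$. Replace each such term by the last of a chain of at most $p$ new variables, each equal to its predecessor times a power of two at most $2^b$. We regard these variables as part of the block. The block now has $O(p\beta)$ variables, constraints and nonzero coefficients.

Take a block for every pair $(l,l')\neq(0,0)$ with $0\le l\le l'\le r$. There are $O(d^6)$ of them. Add the equations $s^{l,l'}=s^{0,l}+s^{0,l'}$ for $1\le l\le l'\le r$, and let $P$ be the resulting polytope.

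At an integer point put $e_l=s^{0,l}$. Then $2e_l=s^{l,l}\le2B-1$, so $e\in\Gamma$. Conversely, each $e\in\Gamma$ determines exactly one integer point $x^e$. Distinct integer points have distinct 0-1 vectors of bits, so all are vertices of $P_I$. Property 3 follows from (1). $\square$

Each inequality $f_a\ge0$ is valid for $P_I$. The following example indicates why these inequalities are hard to derive.

Put $\kappa_v=2^v+2^{-v}-2$ and $\kappa_{-v}=-\kappa_v$ for $v\ge0$. Raising one exponent by $v$ and lowering another of the same sign $\sigma_l$ by $v$, starting from $e=a$, changes $S(a,e)$ by $\pm\kappa_v$. We have $\kappa_0=0$, $\kappa_1=1/2$ and

$$2\kappa_{v+1}+2\kappa_{v-1}=5\kappa_v+4\kappa_1\qquad(v\ge1). \tag{2}$$

So a few such changes can cancel exactly, and this produces many zeros of $S$.

Suppose that *integers* $c_0=0,c_1,\dots,c_H$ satisfy (2) for $1\le v<H$. Then $c_1,\dots,c_{H-1}$ are even. It follows that $c_1,\dots,c_{H-2}$ are divisible by 4, and eventually that $c_1$ is divisible by $2^{H-1}$. We will show that this effect persists for every integer matrix of moderate rank that vanishes on adjacent pairs.

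## 3. A Lower Bound for Every Extended Formulation

Let $V=\{\pm1,\dots,\pm H\}$, and take a variable $X_v$ for each $v\in V$. The *weight* of a monomial $X^t=\prod_vX_v^{t_v}$ is $\sum_vt_v\kappa_v$. Let $\nu(c)$ denote the exponent of 2 in a nonzero integer $c$. We first put the example in polynomial form.

**Lemma 2.** *There are a positive integer $c$ with $\nu(c)\le5d^2$ and a polynomial $\Phi\in\mathbb Z[X]$ of degree at most $D$ with the following properties. Every monomial of $\Phi$ has weight $1/2$. Moreover, $\Psi=c-\Phi$ satisfies*

$$(\partial^k\Psi)(1,\dots,1)\equiv0\pmod{2^{H-1}}$$

*for every multi-index $k$ with $k_v\le d$ for all $v\in V$.*

*Proof.* Let $R$ be the quotient of $\mathbb Z[X]$ by the ideal generated by all $(X_v-1)^{d+1}$. It is a free $\mathbb Z$-module with basis $\prod_v(X_v-1)^{k_v}$, where $0\le k_v\le d$. By Taylor's formula, it suffices to arrange that $\Psi\in2^{H-1}R$.

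For a monomial $Y$, the element $Y-1$ is nilpotent in $R$. Hence

$$\operatorname{Log}Y=\sum_{i\ge1}(-1)^{i-1}(Y-1)^i/i$$

is a finite sum in $R\otimes\mathbb Q$, and $\operatorname{Log}$ turns products into sums. If $Y$ involves at most four variables, then $(Y-1)^{4d+1}=0$. In that case, with $\Lambda=(4d)!$, the element $\Lambda\operatorname{Log}Y$ is an integer polynomial in $Y$ of degree at most $4d$.

Put $\ell_v=\Lambda\operatorname{Log}X_v\in R$, with $X_0=1$ and $\ell_0=0$. Let $U\subseteq R$ be the additive group generated by the monomials of weight 0 and degree at most $52d$. By (2), the monomials

$$X_vX_{-v}\quad(1\le v\le H),\qquad X_{v+1}^2X_{v-1}^2X_{-v}^5X_{-1}^4\quad(1\le v<H)$$

have weight 0. Each has degree at most 13 and involves at most four variables, so $\Lambda$ times its logarithm lies in $U$. Therefore

$$5\ell_v\equiv2(\ell_{v+1}+\ell_{v-1}-2\ell_1)\pmod U\qquad(1\le v<H).$$

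Induction on $j$ now gives $5^j\ell_v\in U+2^jR$ for $1\le v\le H-j$. Take $j=H-1$ and put $\xi=5^{H-1}\Lambda$. We obtain an integer polynomial $\varphi$, with monomials of weight 0 and degree at most $52d$, such that

$$\xi\operatorname{Log}X_1\equiv\varphi\pmod{2^{H-1}R}.$$

Let $c=d!\,\xi^d$, so that $\nu(c)\le d+4d^2\le5d^2$. Since $(\operatorname{Log}X_1)^{d+1}=0$, the exponential series gives

$$c=X_1\sum_{i=0}^d\frac{d!}{i!}\,\xi^{d-i}(-\xi\operatorname{Log}X_1)^i\equiv X_1\sum_{i=0}^d\frac{d!}{i!}\,\xi^{d-i}(-\varphi)^i\pmod{2^{H-1}R}.$$

Let $\Phi$ be the polynomial on the right. Its monomials have weight $\kappa_1=1/2$ and degree at most $52d^2+1\le D$. $\square$

The next theorem bounds the rank of a matrix with prescribed zeros, a problem that goes back to Haemers (1979). We use the known device of multiplying entrywise by a second matrix of low rank; see Lubetzky and Stav (2009), who also exploit the dependence on the field. Here the second matrix has low rank only modulo a large power of two. The conclusion is similar in spirit to lower bounds on the weights of low-degree threshold polynomials (Podolskii 2009).

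**Theorem 1.** *Let $G$ be an integer matrix indexed by $\Gamma\times\Gamma$, with $G(a,e)=0$ whenever $a$ and $e$ are adjacent. Then at most $H2^{-d}\,|\Gamma|\operatorname{rank}(G)$ diagonal entries of $G$ are not divisible by $2^{H-60d^2}$.*

*Proof.* We begin with one group of coordinates. Let $\Sigma=\{0,\dots,B-1\}^{2q}$, and for $a,e\in\Sigma$ put

$$\gamma(a,e)=\sum_{l\le q}2^{e_l-a_l}-\sum_{l>q}2^{e_l-a_l}.$$

Fix $v\in\{1,\dots,H\}$, and let $\mathbf 1_l$ be the $l$th unit vector. Consider the *tiles*

$$\{u+v\mathbf 1_l:\ 1\le l\le q\},\qquad\text{where } u\in\mathbb Z^{2q}\text{ and }\sum_{l\le q}l\lfloor u_l/v\rfloor\equiv0\pmod q .$$

Subtracting $v\mathbf 1_l$ from a point lowers the last sum by $l$. Thus every point of $\mathbb Z^{2q}$ lies in exactly one tile. (This is a scaled version of the classical tiling by semicrosses; see Stein 1967.)

Partition $\Sigma$ into the tiles that it contains and singletons. Every singleton has one of its first $q$ coordinates outside $[v,B-1-v]$. The singletons therefore form at most a fraction $2qH/B\le1/q$ of $\Sigma$, and the partition has at most $2|\Sigma|/q$ classes. Let $N_v$ be the 0-1 matrix of the corresponding equivalence relation. Define $N_{-v}$ in the same way using the last $q$ coordinates. Then

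$$\operatorname{rank}N_v\le2|\Sigma|/q\qquad(v\in V).$$

Put $E_v=\mathrm{Id}-N_v$ for $v\in V$, and $E_0=N_0=\mathrm{Id}$. Two distinct points of a tile differ by $|v|(\mathbf 1_l-\mathbf 1_{l'})$. Consequently, for all $v\in V\cup\{0\}$,

$$E_v(a,e)\ne0\ \Longrightarrow\ \gamma(a,e)=\gamma(e,a)=\kappa_v. \tag{3}$$

Now identify $\Gamma$ with $\Sigma^D$, so that $S(a,e)=\frac12-\sum_{j=1}^D\gamma(a^j,e^j)$. For a monomial $X^t$ of degree at most $D$, choose a word $\omega\in(V\cup\{0\})^D$ in which each $v\in V$ occurs $t_v$ times. Define

$$\Theta(X^t)=\sum_{\pi}E_{\omega_{\pi(1)}}\otimes\dots\otimes E_{\omega_{\pi(D)}},$$

where $\pi$ runs over all permutations of $\{1,\dots,D\}$. Extend $\Theta$ linearly. With $\Psi$ and $\Phi$ from Lemma 2, let

$$M=\Theta(\Psi)=cD!\,\mathrm{Id}-\Theta(\Phi).$$

All monomials of $\Phi$ have weight $1/2$. By (3), the matrix $\Theta(\Phi)$ is therefore supported on adjacent pairs. So the entrywise product $G\circ M$ is diagonal, with entries $cD!\,G(a,a)$.

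Next expand each factor $E_v=\mathrm{Id}-N_v$ with $v\neq0$. For a word $\eta\in(V\cup\{0\})^D$, put $N_\eta=\bigotimes_jN_{\eta_j}$. Let $k=k(\eta)$ record the number of occurrences of each $v\in V$ in $\eta$, and let $|k|=\sum_vk_v$. The number of permutations $\pi$ with $\omega_{\pi(j)}=\eta_j$ whenever $\eta_j\ne0$ is

$$(D-|k|)!\prod_vt_v(t_v-1)\cdots(t_v-k_v+1)=(D-|k|)!\,(\partial^kX^t)(1,\dots,1).$$

Hence

$$M=\sum_\eta(-1)^{|k|}(D-|k|)!\,(\partial^k\Psi)(1,\dots,1)\,N_\eta .$$

Let $M'$ be the part of this sum over the words in which some $v\in V$ occurs more than $d$ times. By Lemma 2, $M'\equiv M\pmod{2^{H-1}}$.

For each such word $\eta$, the column space of $N_\eta$ lies in that of a tensor product with $N_v$ in $d+1$ positions and the identity elsewhere. There are $2H\binom D{d+1}$ such products, and $\binom D{d+1}\le(145d)^{d+1}$. Thus

$$\operatorname{rank}M'\le2H\,(145d)^{d+1}(2/q)^{d+1}|\Gamma|\le H2^{-d}|\Gamma| .$$

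Finally, let $\Gamma_0$ be the set of $a$ for which $2^{H-60d^2}$ does not divide $G(a,a)$. Since $\nu(cD!)\le58d^2$, we have $\nu(cD!\,G(a,a))<H-1$ for $a\in\Gamma_0$. Take the principal submatrix of $G\circ M'$ on $\Gamma_0$, and divide row $a$ by $2^{\nu(cD!\,G(a,a))}$. The result is an integer matrix congruent to the identity modulo 2, so it is nonsingular. Therefore

$$|\Gamma_0|\le\operatorname{rank}(G\circ M')\le\operatorname{rank}G\cdot\operatorname{rank}M'. \qquad\square$$

We also need to limit how much a cut can be violated after $k$ rounds. The proof reduces multipliers modulo one, a classical way to control the coefficients of cuts (see Chvátal et al. 1989).

**Lemma 3.** *Let $Q=\{y\in\mathcal A:\ h_l(y)\ge0,\ l=1,\dots,m\}$ be a rational polyhedron containing an integer point, where $\mathcal A$ is a rational affine space. For each $k\geq0$ there is a finite set $\mathcal G_k$ of affine functions with integer coefficients such that*

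$$Q^{(k)}=\{y\in\mathcal A:\ g(y)\ge0\ \text{ for all } g\in\mathcal G_k\}$$

*and every $g\in\mathcal G_k$ satisfies $g\ge-(m+1)^k$ on $Q$.*

*Proof.* For $k=0$, scale the $h_l$ to have integer coefficients. Assume the claim for $k$. The members of $\mathcal G_k$ are bounded below on $Q$. By Farkas' lemma, their restrictions to $\mathcal A$ lie in the span of $1,h_1,\dots,h_m$. So their linear parts on $\mathcal A$ span a space of dimension at most $m$.

Let $g\ge0$ be one of the finitely many Chvátal inequalities that define $Q^{(k+1)}$, and let $\alpha>-1$ be the minimum of $g$ on $Q^{(k)}$. By linear programming duality and Carathéodory's theorem, $g=\alpha+\sum_i\mu_ig_i$ on $\mathcal A$, with at most $m$ terms, $\mu_i\ge0$ and $g_i\in\mathcal G_k$. The function $g'=g-\sum_i\lfloor\mu_i\rfloor g_i$ has integer coefficients, and on $\mathcal A$,

$$g'=\alpha+\sum_i(\mu_i-\lfloor\mu_i\rfloor)g_i .$$

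Hence $g'\ge0$ is a Chvátal inequality for $Q^{(k)}$. Together with the inequalities of $\mathcal G_k$, it implies $g\ge0$. On $Q$ we have $g'\ge-1-m(m+1)^k\ge-(m+1)^{k+1}$. Adding all these functions $g'$ to $\mathcal G_k$ gives $\mathcal G_{k+1}$. $\square$

**Theorem 2.** *Let $P$ be the polytope of Lemma 1. Let $Q$ be a formulation of $P$ described by $m$ inequalities and any number of equations, where $2(m+1)H<2^d$. If $\operatorname{proj}_xQ^{(k)}=P_I$, then*

$$(m+1)^{k+1}\ge2^{H-60d^2}.$$

*Proof.* Each $x^e$ is a vertex of $P_I=\operatorname{proj}_xQ_I$, so it is the projection of an integer point $y^e\in Q$. All these points lie in $Q^{(k)}$. We use the notation of Lemma 3, and put $h_0=1$ and $\tau=(m+1)^k$.

The function $f_a$ is nonnegative on $Q^{(k)}$. On $\mathcal A$ it is therefore a nonnegative combination of members of $\mathcal G_k\cup\{1\}$. Since $f_a(x^a)=1/4$, some member $g_a$ with a positive multiplier satisfies $g_a(y^a)>0$. This member vanishes at $y^e$ whenever $f_a(x^e)=0$. Thus $G(a,e)=g_a(y^e)$ is an integer matrix with positive diagonal that vanishes on adjacent pairs.

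Since $g_a+\tau\ge0$ on $Q$, there are multipliers $\mu_l(a)\ge0$ with

$$G(a,e)+\tau=\sum_{l=0}^m\mu_l(a)\,h_l(y^e)\qquad(a,e\in\Gamma). \tag{4}$$

This is a nonnegative factorization as in Yannakakis (1991). Moving $\tau$ into the term $l=0$ shows that $\operatorname{rank}G\le m+1$. Put $\varepsilon=H2^{-d}$. By Theorem 1, all but at most $(m+1)\varepsilon|\Gamma|$ points $a$ satisfy $G(a,a)\ge2^{H-60d^2}$.

Suppose that $2^{H-60d^2}>(m+1)\tau$. By (4), each point with such a large diagonal entry lies in one of the sets

$$C_l=\{a\in\Gamma:\ \mu_l(a)h_l(y^a)>\tau\},\qquad l=0,\dots,m.$$

No two points $a,e\in C_l$ are adjacent. Otherwise $G(a,e)=G(e,a)=0$, and (4) would give

$$\tau^2<\mu_l(a)h_l(y^a)\cdot\mu_l(e)h_l(y^e)=\mu_l(a)h_l(y^e)\cdot\mu_l(e)h_l(y^a)\le\tau^2 .$$

So Theorem 1 applies to the indicator matrix of $C_l\times C_l$, which has rank at most one. It gives $|C_l|\le\varepsilon|\Gamma|$. Altogether $|\Gamma|\le2(m+1)\varepsilon|\Gamma|<|\Gamma|$, a contradiction. $\square$

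The same proof covers continuous auxiliary variables, on which cuts must have zero coefficients. Choose the points $y^e$ rational, and scale the continuous variables so that these points become integral. Declaring the scaled variables integer only adds cuts.

We can now choose the parameters.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n,b,m$ be positive integers, put $\lambda=\lceil\log(4nbm)\rceil$, and assume that $n\ge C\lambda^9$. Then there is a nonempty polytope $P$ in the nonnegative orthant such that:*

1. *$P$ is described by at most $n$ variables, $n$ inequalities and $n$ nonzero coefficients, and all data are integers of absolute value at most $\theta=2^b$;*
2. *every formulation of $P$ with at most $m$ inequalities has Chvátal rank at least*
$$\frac{n^2\log\theta}{C\lambda^{17}}.$$

*The same number of rounds is needed merely for the projection of the closure to equal $P_I$.*

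*Proof.* Apply Lemma 1 with $d=2\lambda$ and with the largest power of two $b'\le b$ in place of $b$. For $p\le n$ we have $\log B\le2\lambda$. So the numbers of variables, inequalities and nonzero coefficients are at most $C_1\lambda^7p$, for an absolute constant $C_1\geq1$. Let $p$ be the largest power of two with $C_1\lambda^7p\le n$. Then

$$H=\lfloor p^2b'/(4q^2)\rfloor=\Omega(n^2b/\lambda^{16}).$$

If $C$ is large enough, then $p\ge2$ and $H\ge120d^2$, as required. Also $2(m+1)H\le4mn^2b<2^d$. Theorem 2 gives $k+1\ge H/(2\log(m+1))\ge H/(2\lambda)$, and hence $k\ge H/(4\lambda)$. $\square$

**Corollary 1.** *Suppose that $nb$ is sufficiently large and $n\ge\log^{19}(nb)$. Then there is a polytope as in part 1 of Theorem 3 such that every formulation with at most $(nb)^{\log(nb)}$ inequalities has Chvátal rank $\Omega(n^2b/\log^{34}(nb))$. In particular, the following hold for every fixed polynomial bound on the size of the formulation and all large instances.*

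1. *There are polytopes with coefficients in $\{0,\pm1,\pm2\}$ whose compact formulations all have rank at least $L^2/\operatorname{polylog}L$, where $L$ is the length of the list of nonzero entries.*
2. *There are polytopes in dimension at most $\lceil(\log\log\theta)^{20}\rceil$ whose compact formulations all have rank at least $\log\theta$.*

*Proof.* Take $m=\lceil(nb)^{\log(nb)}\rceil$ in Theorem 3. Then $\lambda=O(\log^2(nb))$, and $m$ eventually exceeds every fixed polynomial in $L$. For part 1 take $b=1$, so that $L=O(n\log n)$. For part 2 take $n=\lceil\log^{20}b\rceil$. $\square$

The exponent of $L$ depends on the encoding. If zero entries are also written out, at a constant cost each, then $L=O(n^2+nb)$. The choice $b=n$ then gives the bound $L^{3/2}/\operatorname{polylog}L$.

## 4. Upper Bounds for the Same Polytopes

We now show that Theorem 3 gives the right order for these polytopes. We use two known facts. First, if $F$ is a face of a rational polyhedron $Q$, then $F^{(k)}=Q^{(k)}\cap F$ (Schrijver 1980). The second is the following.

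**Lemma 4 (Bockmayr et al. 1999, Lemma 3).** *If a rational polytope $F\subseteq[0,1]^T$, with $T\geq1$, contains no integer point, then $F^{(T)}=\emptyset$.*

The proof below combines these facts with the coefficient-halving method of Bockmayr et al. (1999) and Eisenbrand and Schulz (2003). A unary encoding keeps the loss in each halving step polylogarithmic.

**Theorem 4.** *The polytope $P$ constructed in Theorem 3 has split rank $O(\lambda^7)$. It has a formulation $Q$ with $\operatorname{proj}_xQ=P$, with $O(n^2b)$ inequalities and encoding size polynomial in $n$ and $b$, whose Chvátal rank is $O(n^2b\lambda^6)$.*

*Proof.* The polytope has $\Pi=O(\lambda^6)$ blocks and $T=\Pi\beta=O(\lambda^7)$ bits. Every point of $P$ whose bits are 0-1 is integral. Convexifying these $T$ variables one after another therefore gives $P_I$ (Balas 1979), which bounds the split rank.

For each block $\pi$ and each $s\in\{0,\dots,2B-1\}$, introduce a variable $u_{\pi,s}\ge0$. Require $\sum_su_{\pi,s}=1$ for each block. For each variable $x_i$ of block $\pi$, require $x_i=\sum_s\phi_i(s)u_{\pi,s}$, where $\phi_i(s)$ is the value of $x_i$ when the bits of the block encode $s$. These values are integers with $O(nb)$ digits.

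Together with $x\in P$, these constraints define a formulation $Q_0$ of $P$. It has $N=2B\Pi=O(n^2b/\lambda^8)$ new variables. Again, every point of $Q_0$ whose bits are 0-1 is integral.

For an integer vector $c$, let $\delta(c)$ be the maximum of $cu$ over the integer points of $Q_0$. Suppose that $cu\le\delta+1$ is valid for $Q_0^{(j)}$, where $\delta\ge\delta(c)$ is an integer. We claim that $cu\le\delta$ is valid for $Q_0^{(j+T+1)}$.

The face $F=Q_0^{(j)}\cap\{cu=\delta+1\}$ has no integer point, so neither does its projection onto the bits. Chvátal inequalities for the projection are Chvátal inequalities for $F$. Lemma 4 therefore gives $F^{(T)}=\emptyset$. Hence $cu<\delta+1$ on $Q_0^{(j+T)}$, and one more round proves the claim.

Now let $c\ge0$, and write $c=2c'+c''$ with $c'$ integral and $c''\in\{0,1\}^N$. On $Q_0$ we have $0\le c''u\le\Pi$. So the inequality $c'u\le\delta(c')$ implies

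$$cu\le2\delta(c')+\Pi\le\delta(c)+\Pi .$$

By the claim, $\Pi(T+1)$ further rounds yield $cu\le\delta(c)$.

The integer hull of $Q_0$ is determined by its projection onto $u$, which is a 0-1 polytope. By Cramer's rule, this polytope has a description with integer coefficients of absolute value at most $N!$. Since the sum of all $u$-variables is constant, we may take the coefficients to lie in $[0,2N!]$. After $O(N\log N)$ halvings they vanish. Thus $Q_0$ has rank

$$O(N\log N\cdot\Pi T)=O(n^2b\lambda^6).$$

Finally, we enlarge $Q_0$ so that it projects onto all of $P$. Let

$$Q=\{(x,x',u,t):\ 0\le t\le\tfrac12,\ \ (x-x',u)\in(1-2t)Q_0,\ \ x'\in2tP\}.$$

This is a linear system, obtained by scaling the right-hand sides, and $\operatorname{proj}_xQ=P$. One round imposes $t=0$, and the face $t=0$ is a copy of $Q_0$. So $Q$ is a formulation of $P$, and its rank exceeds that of $Q_0$ by at most one. $\square$

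For the polytopes of Corollary 1, the best rank of a compact formulation is thus $n^2\log\theta$, up to a factor polylogarithmic in $n\log\theta$. We have not determined the worst case over all polyhedra. It lies between this bound and the bound $O(n^4\log^2(n\theta))$ of Cornuéjols and Patil.

## References

Aprile M, Conforti M, Di Summa M (2024) Binary extended formulations and sequential convexification. *Mathematics of Operations Research* 49:1566–1581.

Balas E (1979) Disjunctive programming. *Annals of Discrete Mathematics* 5:3–51.

Bockmayr A, Eisenbrand F, Hartmann M, Schulz AS (1999) On the Chvátal rank of polytopes in the 0/1 cube. *Discrete Applied Mathematics* 98:21–27.

Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA 2018*. arXiv:1712.02176.

Chvátal V (1973) Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics* 4:305–337.

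Chvátal V, Cook W, Hartmann M (1989) On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications* 114:455–499.

Cornuéjols G, Patil V. Reducing the Chvátal rank through binarization.

Dash S, Günlük O, Hildebrand R (2018) Binary extended formulations of polyhedral mixed-integer sets. *Mathematical Programming* 170:207–236.

Del Pia A (2026) A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210.

Eisenbrand F, Schulz AS (2003) Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica* 23:245–261.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2).

Haemers W (1979) On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25:231–232.

Hildebrand R, Weismantel R, Zenklusen R (2017) Extension complexity lower bounds for mixed-integer extended formulations. *Proceedings of SODA 2017*. arXiv:1611.00707.

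Lubetzky E, Stav U (2009) Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory* 55:3544–3551.

Podolskii VV (2009) Perceptrons of large weight. *Problems of Information Transmission* 45:46–53.

Rothvoß T, Sanità L (2013) 0/1 polytopes with quadratic Chvátal rank. *Proceedings of IPCO 2013*, 349–361.

Schrijver A (1980) On cutting planes. *Annals of Discrete Mathematics* 9:291–296.

Stein SK (1967) Factoring by subsets. *Pacific Journal of Mathematics* 22:523–541.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43:441–466.
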